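# Heteroskedasticity in a Monotone World: With Gaussian Data, the Critical Variance Ratio Is Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolesár and Plagborg-Møller (2025) show that identification via heteroskedasticity fails in unrestricted nonlinear models. I determine how far monotonicity can repair it. There are two regimes and a symmetric latent shock, whose variances are unknown and may be zero in the calm regime. A policy variable responds monotonically to the shock. Suppose the data on the policy variable and an outcome fit the linear Gaussian model exactly. Then the usual estimand is guaranteed to lie within the range of the true relative effects if and only if some linear combination of the two variables more than quadruples its variance across regimes. Otherwise no estimand has this guarantee, and I give the shortest interval that is sure to meet the range. It is centered halfway between the heteroskedasticity and event-study estimands. Above the threshold, the best honest confidence intervals from $T$ independent observations per regime shrink only at rate $(\log T)^{-1/2}$.

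## 1 Introduction

Changes in volatility are a common source of identification when a shock cannot be measured. If only the shock of interest becomes more volatile on certain dates, and the model is linear, then the change in the covariance matrix of the data reveals the shock's relative effects (Rigobon, 2003; Rigobon and Sack, 2004; Lewbel, 2012).

Kolesár and Plagborg-Møller (2025), henceforth KP, show that this argument depends heavily on linearity. Their Proposition 4 matches the data with a structural function that is even in the shock. Their Proposition 5 shows that the usual estimator can weight marginal effects negatively. They also note that the linear model can be tested.

These results leave room for a repair. A nonconstant even function is not monotone, and researchers are often willing to assume that a policy shock always moves the policy variable in the same direction. Negative weights for one estimator do not rule out a better estimator. Suppose, then, that we assume monotonicity, use the whole distribution of the data, and find that the linear model fits perfectly. Can we trust its answer?

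This paper answers the question for two regimes and bivariate Gaussian data. As in KP's Proposition 4, the regime rescales a symmetric shock. Except in Section 4.3, the two scales are unknown and the smaller one may be zero. The answer depends on the *observed variance ratio* $\lambda$, the largest factor by which the variance of a linear combination of the data rises across regimes.

The good news is that monotonicity has empirical content. For any data distribution, one family of inequalities is necessary and sufficient for the data to be compatible with a given sign pattern of effects. For Gaussian data with $\lambda>4$, these inequalities force the linear estimand to lie between the smallest and the largest true relative effect, without any separability or invertibility assumption.

The bad news is that the constant four cannot be lowered, whatever estimand is used. Let $\beta$ be the heteroskedasticity estimand, and $\beta_{\rm OLS}$ the least squares slope in the volatile regime. Let $v_0<v_1$ be the variances of the policy variable, and $\Sigma_0$ the covariance matrix in the calm regime. If $\lambda\le4$, the shortest interval that is sure to meet the range of true effects is
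$$
\Big\{b:\ (b-\beta)(b-\beta_{\rm OLS})\le \frac{\det\Sigma_0}{4v_1(v_1-v_0)}\Big\}.
$$
One model has all its effects at or above the upper endpoint, and another has all its effects at or below the lower endpoint. Both reproduce the linear Gaussian data exactly, so no specification test can detect them. The linear estimand can be negative while every true relative effect is positive.

The ugly news is that the guarantee for $\lambda>4$ is very hard to verify from a sample. Confidence intervals that are valid over the monotone class cannot shrink faster than $(\log T)^{-1/2}$, even when the true model is linear and Gaussian. This rate is attainable.

The main technical step is an inequality for bivariate normal distributions (Lemma 1), which verifies infinitely many restrictions at once. An important limitation is that the threshold and the formula are derived for Gaussian data. For other distributions I give only the general inequalities.

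**Literature.** The closest work is Section 4 of KP, which develops concerns raised by Montiel Olea, Plagborg-Møller and Qian (2022). Kitagawa, Wang and Xu (2025) show that shape restrictions on marginal effects can make the negative weights of a given estimand harmless. Casini and McCloskey (2024) give event-study regressions a nonparametric causal interpretation when the variance of the policy shock dominates that of the other shocks in the limit. The threshold here is finite.

Hyvärinen and Morioka (2016) and Virolainen (2026) identify nonlinear models from distributional shifts, using invertibility, exponential families and sufficiently many regimes. Duffy and Mavroeidis (2026) use invertibility together with separability between current and lagged variables. I impose none of these conditions.

The shape restriction is Manski's (1997) monotone treatment response, applied to a latent treatment. Chetverikov and Wilhelm (2017) identify the sign of a monotone effect in a separable model with a monotone instrument. Requiring an estimand to lie in the range of the true effects follows the notion of weak causality in Blandhol et al. (2022). Proposition 1 applies Strassen's (1965) coupling theorem, in a way familiar from Artstein (1983) and Galichon and Henry (2011). The main contribution is to solve the resulting inequalities.

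**Outline.** Section 2 sets up the model. Section 3 derives its testable implications. Section 4 gives the threshold, the shortest valid interval, and a counterexample with a known shock distribution. Section 5 treats inference, and Section 6 concludes. Proofs are in the appendix.

## 2 Nonparametric framework

### 2.1 Model

We observe a regime $D\in\{0,1\}$ and a vector $Y=(Y_1,Y_2)'$. A *model* is a specification
$$
Y=\psi(X,U),\qquad X=\sigma(D)R,\qquad 0\le\sigma(0)<\sigma(1),\tag{1}
$$
where $\psi$ is measurable, $R$ is symmetric around zero, and $R,D,U$ are mutually independent. The scalar $X$ is the shock of interest. The nuisance vector $U$ has arbitrary dimension. The case $\sigma(0)=0$ describes an event study with no policy shock on control dates. Let $P_d$ be the distribution of $Y$ given $D=d$.

A *wedge* is a set $C=\{c\in\mathbb R^2:\ell_1'c\ge0,\ \ell_2'c\ge0\}$ with $\ell_1,\ell_2$ linearly independent. A model is *$C$-monotone* if
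$$
\psi(\tilde x,u)-\psi(x,u)\in C\quad\text{for all }\tilde x>x\text{ and all }u.
$$
For example, $C=\mathbb R_+^2$ says that raising the shock never lowers either variable. Because $R$ is symmetric, $C$ and $-C$ have the same implications for the data.

### 2.2 Causal effects

The scale of $X$ is not identified, so effects on the outcome $Y_2$ are measured relative to effects on the policy variable $Y_1$. A model has a *monotone policy response* if $\psi_1(\cdot,u)$ is nondecreasing for every $u$ and nonconstant for some $u$. For such a model, define
$$
\begin{aligned}
\underline b&=\sup\{b:\psi_2(\cdot,u)-b\psi_1(\cdot,u)\text{ is nondecreasing for all }u\},\\
\overline b&=\inf\{b:\psi_2(\cdot,u)-b\psi_1(\cdot,u)\text{ is nonincreasing for all }u\},
\end{aligned}
$$
with $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. I call $[\underline b,\overline b]$ the *range of relative effects*. If $\psi_1$ is strictly increasing in $x$, its endpoints are the infimum and supremum of
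$$
\frac{\psi_2(\tilde x,u)-\psi_2(x,u)}{\psi_1(\tilde x,u)-\psi_1(x,u)}.
$$
Every convex average of these ratios, over shock values and nuisance shocks, lies in the range. Lying in the range is therefore a minimal requirement for a causal summary.

Note that $\underline b\ge b$ if and only if the model is $C_b$-monotone, where
$$
C_b=\{c:c_1\ge0,\ c_2\ge bc_1\}.
$$

### 2.3 Gaussian benchmark

The *benchmark* is the pair of distributions
$$
P_0=N(0,\Sigma_0),\qquad P_1=N(0,\Sigma_1),\qquad\Sigma_1=\Sigma_0+\theta\theta',\tag{2}
$$
with $\Sigma_0$ positive definite and $\theta_1>0$. It is generated by the linear model $Y=\theta X+U$ with $\sigma(d)=d$, $R\sim N(0,1)$ and $U\sim N(0,\Sigma_0)$. Hence it satisfies every testable implication of linearity.

The heteroskedasticity estimand is $\beta=\theta_2/\theta_1$. Write $v_d=\operatorname{Var}(Y_1\mid D=d)$, and let $\beta_{\rm OLS}=\operatorname{Cov}(Y_1,Y_2\mid D=1)/v_1$ be the event-study estimand. The observed variance ratio is
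$$
\lambda=\max_{\ell\ne0}\frac{\ell'\Sigma_1\ell}{\ell'\Sigma_0\ell}=1+\theta'\Sigma_0^{-1}\theta=\frac{\det\Sigma_1}{\det\Sigma_0}.
$$

Define *canonical coordinates* $(\xi,\zeta)$ by
$$
Y_1=\pi_1\xi+\pi_2\zeta,\qquad Y_2-\beta Y_1=\pi_3\zeta,\tag{3}
$$
where $\pi_1>0$, $\pi_2$ and $\pi_3>0$ are chosen so that $(\xi,\zeta)\sim N(0,I)$ under $P_0$. In these coordinates $\theta=(\sqrt{\lambda-1},0)'$, $P_1=N(0,\operatorname{diag}(\lambda,1))$, and
$$
\frac{dP_1}{dP_0}=\lambda^{-1/2}\exp\{(1-\lambda^{-1})\xi^2/2\}.\tag{4}
$$

## 3 The good: monotonicity is testable

In this section $P_0$ and $P_1$ are arbitrary distributions on $\mathbb R^2$. Call a closed set $A$ *upper* if $A+C\subseteq A$, and a closed set $B$ *lower* if $B-C\subseteq B$. Both may be empty. Define
$$
\delta_C(P_0,P_1)=\sup_{A\text{ upper},\ B\text{ lower}}\Big\{\frac{P_0(A)+P_0(B)}2-P_1(A\cup B)\Big\}\ \ge0 .
$$
This quantity is convex in $P_1$, and it weakly decreases when $C$ is enlarged.

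**Proposition 1.** *Let $C$ be a wedge.*

*(i) If a $C$-monotone model generates $(P_0,P_1)$, then $\delta_C(P_0,P_1)=0$.*

*(ii) For any $(P_0,P_1)$, there is a random triple $U=(Y^-,Y^0,Y^+)$ with the following properties. The vector $Y^0$ has law $P_0$. Both $Y^+-Y^0$ and $Y^0-Y^-$ lie in $C$. The equal mixture of the laws of $Y^-$ and $Y^+$ is within $\delta_C(P_0,P_1)$ of $P_1$ in total variation.*

*Consequently, some $C$-monotone model generates $(P_0,P_1)$ if and only if $\delta_C(P_0,P_1)=0$.*

To obtain a model from part (ii), take $\sigma(d)=d$ and $R\sim N(0,1)$, and let $\psi(x,U)$ equal $Y^-$, $Y^0$ or $Y^+$ as $x$ is negative, zero or positive. I call this the *three-point model*.

Taking $B=\emptyset$ gives the simplest restriction:
$$
P_1(A)\ge\tfrac12P_0(A)\quad\text{for every upper set }A.\tag{5}
$$
Greater volatility can push an observation out of an upper set only when the shock is negative. That happens at most half of the time.

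## 4 The bad: variance ratios up to four

### 4.1 Identification of signs

Return to the benchmark. If $\theta$ or $-\theta$ lies in $C$, a linear $C$-monotone model generates the data. The question is whether the data are also compatible with a wedge that the linear model rules out. Write $\|\ell\|=(\ell'\Sigma_0\ell)^{1/2}$.

**Proposition 2.** *Let $C$ be a wedge containing neither $\theta$ nor $-\theta$, so that $(\ell_1'\theta)(\ell_2'\theta)<0$. A $C$-monotone model generates the benchmark (2) if and only if $\lambda\le4$ and*
$$
2\,|\ell_1'\theta|\,|\ell_2'\theta|\le\|\ell_1\|\|\ell_2\|+\ell_1'\Sigma_0\ell_2.\tag{6}
$$

For instance, suppose the linear model says that the shock moves $Y_1$ and $Y_2$ in opposite directions. The hypothesis that it always moves them in the same direction survives exactly when $\lambda\le4$ and $2|\theta_1\theta_2|\le(\Sigma_{0,11}\Sigma_{0,22})^{1/2}+\Sigma_{0,12}$.

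The number four comes from comparing (4) with (5). If $C$ excludes $\pm\theta$, there are upper sets whose probability is concentrated near the line $\xi=0$. On that line the density ratio is $\lambda^{-1/2}$, and (5) requires it to be at least $1/2$.

The harder claim is that these two conditions imply all the inequalities of Proposition 1. This rests on the following result.

**Lemma 1.** *Let $M,N$ be independent standard normal variables, and let $a_1,a_2>0$ satisfy $a_1a_2\le1$. For every Borel set $G\subseteq\mathbb R$,*
$$
P\big(M+a_1|N|\in G,\ M-a_2|N|\in G\big)\le P(M\in G).
$$

The inequality is obvious when $G$ is an interval. The application needs it for arbitrary sets.

### 4.2 The shortest valid interval

Call a closed interval *valid* if it meets $[\underline b,\overline b]$ in every model with a monotone policy response that generates the data. An estimand is guaranteed to lie in the range of relative effects exactly when it is valid as a one-point interval.

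**Proposition 3.** *Among models with a monotone policy response that generate the benchmark (2), $\underline b$ attains a maximum $b^+$, and $\overline b$ attains a minimum $b^-$. A closed interval is valid if and only if it contains $[b^-,b^+]$. Moreover:*

*(i) If $\lambda>4$, then $b^-=b^+=\beta$.*

*(ii) If $\lambda\le4$, then $b^-<\beta<b^+$ are the two roots of*
$$
(b-\beta)(b-\beta_{\rm OLS})=\frac{\det\Sigma_0}{4v_1(v_1-v_0)}.\tag{7}
$$

When $\lambda\le4$, every functional of the data therefore misses the range of relative effects by at least $(b^+-b^-)/2$ in some compatible model. The only value that attains this bound is the midpoint $(\beta+\beta_{\rm OLS})/2$. The interval has positive length at $\lambda=4$, so the transition is discontinuous.

**Example 1.** Let $\Sigma_0=I$ and $\theta=(1/2,-1/2)'$. Then $\lambda=1.5$, $\beta=-1$ and $\beta_{\rm OLS}=-0.2$, while $[b^-,b^+]\approx[-1.58,0.38]$. Both conventional estimands are negative, and the linear model fits exactly. Yet every true relative effect may exceed $0.37$. ∎

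**Example 2.** Let $\Sigma_0$ have unit variances and correlation $0.8$, and let $\theta=\sqrt t\,(1,-1)'$. Then $\beta=-1$ and $\lambda=1+10t$. At $t=0.3$, the shortest valid interval is approximately $[-1.15,0.53]$. For every $t>0.3$, it is $\{-1\}$. ∎

Additional observed variables do not change these conclusions unless their responses are restricted too. In the three-point model, they can be drawn from their conditional distribution given $(Y_1,Y_2)$, using regime 0 for $Y^0$ and regime 1 for $Y^\pm$.

### 4.3 Known shock distribution

The models constructed for Propositions 2 and 3 switch the shock off in the calm regime. Exact sign reversals do not depend on this feature. They also occur when the shock is known to be normal with any two given positive variances.

**Proposition 4.** *Fix $R\sim N(0,1)$, scales $0<\sigma(0)<\sigma(1)$, a positive definite $\Sigma_0$, a vector $\bar\theta$ with $\bar\theta_1>0$, and a wedge $C$ containing neither $\bar\theta$ nor $-\bar\theta$. For all sufficiently small $t>0$, the benchmark with $\theta=t\bar\theta$ is generated both by a linear model and by a $C$-monotone model, each with this $R$ and $\sigma$.*

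Taking $C=C_b$, every true relative effect can be at least any prescribed $b>\beta$, provided the observed variance change is small enough. I do not determine the exact threshold for a known, finite ratio $\sigma(1)/\sigma(0)$. By Proposition 2, it is at most four.

## 5 The ugly: variance ratios above four

Suppose we observe $T$ independent draws from each regime, and fix $\alpha\in(0,1/2)$. A random interval $[l_T,r_T]$, possibly unbounded, is *honest* if it meets $[\underline b,\overline b]$ with probability at least $1-\alpha$ in every model with a monotone policy response. Any uniformly valid confidence interval for a convex average of relative effects is honest.

**Proposition 5.** *Let probabilities be computed under the benchmark (2).*

*(i) If $\lambda\le4$, every honest interval contains $[b^-,b^+]$ with probability at least $1-2\alpha$, for every $T$.*

*(ii) If $\lambda>4$, there is a constant $c>0$, depending only on $(\Sigma_0,\theta)$, such that every sequence of honest intervals satisfies*
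$$
\liminf_{T\to\infty}P\Big(l_T\le\beta-\frac c{\sqrt{\log T}},\ \ r_T\ge\beta+\frac c{\sqrt{\log T}}\Big)\ge1-2\alpha.
$$

*(iii) There is a sequence of honest intervals whose length is $O_P((\log T)^{-1/2})$ under every benchmark with $\lambda>4$.*

*Parts (i) and (ii) still hold if honesty is required only for models with normal $R$, $\sigma(0)>0$, and $\psi$ infinitely differentiable in $x$.*

The slow rate arises because the identifying information is in the tails. For small $L>0$, there is a model whose relative effects all exceed $\beta$ by an amount of order $L$, and whose data are within $\exp(-\text{const}/L^2)$ of the benchmark in total variation.

## 6 Conclusion

Monotonicity improves on KP's negative results for identification via heteroskedasticity, and for two-regime Gaussian data the size of the improvement can be computed exactly. Above an observed variance ratio of four, the linear estimand lies in the range of true relative effects, but honest inference converges logarithmically. At or below four, no estimand is guaranteed to lie in that range.

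The roots of (7) depend only on the two covariance matrices. They can be reported next to the usual estimate, to show what a perfect Gaussian fit would leave undetermined when $\lambda\le4$. Exact thresholds for more regimes and for non-Gaussian data are not derived here.

## Appendix A Proofs

Let $\varphi$, $\Phi$ and $\gamma$ denote the standard normal density, distribution function and measure, and let $\bar\Phi=1-\Phi$. Let $\varphi_\lambda$ be the $N(0,\lambda)$ density. A probability measure on $\mathbb R^2$ is *even* if it has a density invariant under $y\mapsto-y$. Inequalities between measures hold setwise.

I use two published results.

* **Strassen (1965, Theorem 11).** Let $\mu,\nu$ be Borel probability measures on complete separable metric spaces, let $\Omega$ be a nonempty closed subset of their product, and let $\epsilon\ge0$. Suppose that $\mu(K)\le\nu\{t:(s,t)\in\Omega\text{ for some }s\in K\}+\epsilon$ for all compact $K$. Then some coupling of $\mu$ and $\nu$ gives $\Omega$ probability at least $1-\epsilon$. (Compact sets suffice by inner regularity.)
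* **Gebelein (1941).** If $V,W$ are jointly normal with standard marginals and correlation $\varrho$, then $|\operatorname{Cov}(g(V),g(W))|\le|\varrho|\operatorname{Var}(g(V))$ for every square-integrable $g$.

### A.1 Auxiliary lemmas

In this subsection $P_0=N(0,\Sigma_0)$. Given a wedge $C$, define *wedge coordinates*
$$
V=\ell_1'Y/\|\ell_1\|,\qquad W=-\ell_2'Y/\|\ell_2\|.
$$
The directions in $C$ are those that weakly raise $V$ and weakly lower $W$. Under $P_0$, the variables $V,W$ are standard normal with some correlation $\varrho\in(-1,1)$, and hence exchangeable. Let $H=\{V>W\}$. Every even measure gives $H$ probability $1/2$.

If $(\ell_1'\theta)(\ell_2'\theta)<0$, then either $\theta$ or $-\theta$ has wedge coordinates $a_1,a_2>0$, and (6) reads
$$
2a_1a_2\le1-\varrho.\tag{A.1}
$$

**Lemma 2.** *Let $Q$ be even, with $2Q\ge P_0$. Suppose that, in wedge coordinates,*
$$
Q(G\times G\mid H)\le\gamma(G)\quad\text{for all Borel }G.\tag{A.2}
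$$
*Then $\delta_C(P_0,Q)=0$.*

*Proof.* Let $A$ be upper. Put $S=\{s:(s,s)\in A\}$ and $G=\mathbb R\setminus S$.

If $(v,w)\in A$ and $v\le w$, then $(v,v)$ and $(w,w)$ are in $A$. By exchangeability,
$$
P_0(A\setminus H)\le\tfrac12P_0(S\times S).
$$
If $v>w$ and at least one of $v,w$ is in $S$, then $(v,w)\in A$. Thus $A\cap H\supseteq H\setminus(G\times G)$. Since $2Q-P_0$ is a nonnegative measure, (A.2) gives
$$
(2Q-P_0)(A\cap H)\ge1-\gamma(G)-\tfrac12\{1-P_0(G\times G)\}=\tfrac12P_0(S\times S).
$$
Together, the two displays yield $P_0(A)\le2Q(A\cap H)$.

If $B$ is lower, then $-B$ is upper, so evenness gives $P_0(B)\le2Q(B\cap(-H))$. Adding the two bounds, $P_0(A)+P_0(B)\le2Q(A\cup B)$. ∎

**Lemma 3.** *Consider a benchmark and a wedge with $(\ell_1'\theta)(\ell_2'\theta)<0$ that satisfy (6).*

*(i) If $\lambda\le4$, then $\delta_C(P_0,P_1)=0$.*

*(ii) For any $\lambda$, there is $\epsilon\in(0,1/4]$ such that $\delta_C(P_0,Q)=0$ for every even $Q$ with $(1-\epsilon)P_0\le Q\le P_0+\epsilon P_1$.*

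*Proof.* Replacing $\ell_2$ by $\ell_2-t\ell_1$, with $t\ge0$, shrinks the wedge and preserves the sign condition. As $t\to\infty$, the left side of (6) diverges. The right side stays bounded, by the triangle inequality. By continuity, some subwedge satisfies (6) with equality, and it suffices to prove the lemma for that subwedge.

So assume $2a_1a_2=1-\varrho$, which implies $a_1a_2<1$. Under $P_1$, the variances of $V,W$ are $1+a_1^2$ and $1+a_2^2$, and their covariance is $\varrho+a_1a_2=1-a_1a_2$. Hence $(V,W)$ is distributed as $(M+a_1N,M-a_2N)$, with $H=\{N>0\}$. By Lemma 1, $P_1$ satisfies (A.2).

If $\lambda\le4$, then $2P_1\ge P_0$ by (4). Lemma 2 gives (i).

For (ii), take $\epsilon=(1-|\varrho|)/4$, so that $2Q\ge P_0$. Let $S=\mathbb R\setminus G$. Exchangeability and Gebelein's inequality give
$$
P_0(G\times G\mid H)=P_0(G\times G)\le\gamma(G)^2+|\varrho|\gamma(G)\gamma(S)=\gamma(G)-4\epsilon\gamma(G)\gamma(S).
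$$
If $\gamma(G)\le1/2$, the upper bound on $Q$ gives $Q(G\times G\mid H)\le(1-2\epsilon)\gamma(G)+\epsilon\gamma(G)\le\gamma(G)$. If $\gamma(G)>1/2$, the lower bound gives
$$
1-Q(G\times G\mid H)\ge(1-\epsilon)(1+2\epsilon)\gamma(S)\ge\gamma(S).
$$
In both cases (A.2) holds, and Lemma 2 applies. ∎

The next two lemmas use the canonical coordinates (3). For $K>0$, let
$$
\omega(K)=K\int_0^\infty e^{-(K+1)y-y^2}dy=\int_0^\infty e^{-y-y/K-y^2/K^2}dy.
$$
This function increases continuously and strictly from 0 to 1. For $\lambda>4$, let $K(\lambda)$ solve $\omega(K)^2=2/\sqrt\lambda$.

**Lemma 4.** *Let $K>0$, $0<L\le1$, and $A=\{\zeta\ge K/L+L|\xi|\}$. Under the benchmark,*
$$
P_0(A)\ge\frac{2\varphi(0)\omega(K)}K\,\bar\Phi(K/L),\qquad\frac{P_1(A)}{P_0(A)}\le\frac1{\sqrt\lambda\,\omega(K)}.
$$
*If $\lambda>4$ and $K=K(\lambda)$, the last bound equals $\omega(K)/2<1/2$.*

*Proof.* For $y\ge0$, the normal hazard rate $\varphi(y)/\bar\Phi(y)$ lies between $y$ and $y+1$. So for $t,s\ge0$,
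$$
e^{-(t+1)s-s^2/2}\le\bar\Phi(t+s)/\bar\Phi(t)\le e^{-ts}.
$$
Take $t=K/L$ and $s=L|\xi|$. Integrating the lower bound against $\varphi(\xi)$ gives the first claim. Integrating the upper bound against $\varphi_\lambda(\xi)\le\varphi(0)/\sqrt\lambda$ gives $P_1(A)\le2\varphi(0)\bar\Phi(t)/(K\sqrt\lambda)$, and the second claim follows. ∎

**Lemma 5.** *Fix a benchmark and $\Gamma>0$. For $0<L<\Gamma$, let $C(L)=\{L\xi\le\zeta\le\Gamma\xi\}$. There is $c_0>0$ such that $\delta_{C(L)}(P_0,P_1)\le e^{-c_0/L^2}$ for all small $L$.*

*Proof. Step 1: removing the tails.* Let $P_*=N(0,\operatorname{diag}(2\lambda,1))$. For the benchmark $(P_0,P_*)$ and the wedge $C(L_0)$, condition (6) reads
$$
2(2\lambda-1)\Gamma L_0\le\sqrt{(1+\Gamma^2)(1+L_0^2)}-1-\Gamma L_0.
$$
Fix $L_0>0$ small enough that this holds. Let $\epsilon$ be given by Lemma 3(ii), with $P_*$ in place of $P_1$.

Put $\eta=1/(2\sqrt\lambda)$. For $n\ge1$, let $\tau=(\varphi_\lambda-n\varphi)^+$ and $m=\int\tau$. As $n\to\infty$, the support of $\tau$ recedes to infinity, where $\varphi_\lambda/\varphi_{2\lambda}\to0$. So we can fix $n$ with $\tau\le\eta\epsilon\varphi_{2\lambda}$, and hence $m\le\eta\epsilon$. Define two symmetric probability densities
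$$
q=\varphi+\frac{\tau-m\varphi}\eta,\qquad f=\frac{\min(\varphi_\lambda,n\varphi)-(\eta-m)\varphi}{1-\eta}.
$$
Let $Q$ and $\tilde P$ have densities $q(\xi)\varphi(\zeta)$ and $f(\xi)\varphi(\zeta)$. Then $P_1=\eta Q+(1-\eta)\tilde P$.

Lemma 3(ii) gives $\delta_{C(L)}(P_0,Q)=0$ for $L\le L_0$. By convexity, it remains to bound $\delta_{C(L)}(P_0,\tilde P)$.

*Step 2: a vector field with values in the wedge.* The ratio $f/\varphi$ is nondecreasing in $|\xi|$ and lies between $\eta$ and $\kappa=n/(1-\eta)$. So the distribution function $F$ of $f$ satisfies $\bar\Phi(|\xi|)\le F(-|\xi|)\le\kappa\bar\Phi(|\xi|)$. Define
$$
J(\xi)=\Phi(\xi)-F(\xi)+\big(1-\tfrac1{2\kappa}\big)F(-|\xi|).
$$
For $\xi\le0$, this equals $\Phi(\xi)-F(\xi)/(2\kappa)$. For $\xi\ge0$, it equals $(2-\frac1{2\kappa})F(-\xi)-\bar\Phi(\xi)$. In both cases,
$$
\tfrac12\bar\Phi(|\xi|)\le J(\xi)\le2\kappa\bar\Phi(|\xi|).
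$$
Therefore, if $4\kappa L\le\Gamma$, the vector field
$$
j(\xi,\zeta)=\varphi(\zeta)\,\big(J(\xi),\ 2\kappa L\bar\Phi(|\xi|)\big)
$$
takes values in $C(L)$. Let $P^+$ be the signed measure with density
$$
p^+=\varphi(\xi)\varphi(\zeta)-\operatorname{div}j=\varphi(\zeta)\Big[f(\xi)\big\{1+(1-\tfrac1{2\kappa})\operatorname{sign}\xi\big\}+2\kappa L\zeta\bar\Phi(|\xi|)\Big].
$$
Let $P^-$ be its reflection through the origin. Then $P^++P^-=2\tilde P$.

Since $\bar\Phi(|\xi|)\le2\varphi(\xi)$, we have $p^+\ge\varphi(\xi)\varphi(\zeta)\{\eta/(2\kappa)-4\kappa L|\zeta|\}$. So for some $c_0>0$ and all small $L$, the negative parts of $P^\pm$ have mass at most $e^{-c_0/L^2}$.

*Step 3: the inequalities.* Let $A$ be upper, and let $g$ be the convolution of its indicator with a smooth, compactly supported probability kernel. Then $g$ and $\nabla g$ are bounded, and $g$ is nondecreasing along $C(L)$. Integration by parts gives
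$$
\int g\,d(P^+-P_0)=\int\nabla g\cdot j\ge0.
$$
Letting the kernel shrink yields $P^+(A)\ge P_0(A)$. By reflection, $P^-(B)\ge P_0(B)$ for lower $B$. Hence
$$
2\tilde P(A\cup B)=P^+(A\cup B)+P^-(A\cup B)\ge P_0(A)+P_0(B)-2e^{-c_0/L^2}.\qquad∎
$$

### A.2 Proof of Proposition 1

(i) It suffices to prove $P_0(A)+P_0(B)\le2P_1(A\cup B)$ conditional on $U=u$. The set $I_A=\{x:\psi(x,u)\in A\}$ contains every point to the right of each of its points. The set $I_B=\{x:\psi(x,u)\in B\}$ has the same property to the left.

If the two sets intersect, their union is $\mathbb R$ and the inequality is trivial. If they are disjoint, it suffices to show
$$
P(\sigma(0)R\in I)\le2P(\sigma(1)R\in I)\quad\text{for }I=I_A,\ I_B.
$$
If $0\in I$, the right side is at least 1, by symmetry of $R$. If $0\notin I$, then $\sigma(0)R\in I$ implies $\sigma(1)R\in I$.

(ii) Let $\mu$ be the law of $(Y^0,S)$, where $Y^0\sim P_0$ and $S$ is an independent uniform sign. Let $\nu=P_1$ and $\Omega=\{((y,s),\tilde y):s(\tilde y-y)\in C\}$.

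A compact set has the form $K=(K_+\times\{1\})\cup(K_-\times\{-1\})$. The points related to it by $\Omega$ form $A\cup B$, where $A=K_++C$ is upper and $B=K_--C$ is lower. Moreover,
$$
\mu(K)\le\tfrac12\{P_0(A)+P_0(B)\}\le P_1(A\cup B)+\delta_C(P_0,P_1).
$$
Strassen's theorem gives $Y^1\sim P_1$ such that $S(Y^1-Y^0)\in C$ with probability at least $1-\delta_C(P_0,P_1)$. Reset $Y^1$ to $Y^0$ on the exceptional event. Given $Y^0$, draw $Y^\pm$ from the conditional law of $Y^1$ given $(Y^0,S=\pm1)$. This triple has the stated properties. The last claim follows from (i) and the three-point model. ∎

### A.3 Proof of Proposition 2

Sufficiency follows from Lemma 3(i) and Proposition 1.

*Necessity of $\lambda\le4$.* In canonical coordinates, the connected set $C\setminus\{0\}$ avoids the line $\zeta=0$. Replacing $C$ by $-C$ if needed, assume that it lies in $\{\zeta>0\}$. By compactness of its intersection with the unit circle, $C\subseteq\{\zeta\ge L|\xi|\}$ for some $L\in(0,1]$. The set $A$ in Lemma 4 is then upper. If $\lambda>4$ and $K=K(\lambda)$, it violates (5).

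*Necessity of (6).* In wedge coordinates, take $A=\{V\ge-t,\ W\le t\}$ and $B=-A$, with $t>0$. The complement of $A\cup B$ is $\{V>t,W>t\}\cup\{V<-t,W<-t\}$. The complements of $A$ and $B$ each have $P_0$-probability at most $2\bar\Phi(t)$. Proposition 1 therefore implies
$$
P_1(V>t,\ W>t)\le\bar\Phi(t)\le e^{-t^2/2}.\tag{A.3}
$$

Suppose (A.1) fails. For $s\in[0,1]$, the $P_1$-variance of $sV+(1-s)W$ is
$$
1-2s(1-s)(1-\varrho)+\{sa_1+(1-s)a_2\}^2.
$$
The last term is positive and at least $4s(1-s)a_1a_2$. So this variance exceeds 1 for every $s$.

Let $\Sigma$ be the $P_1$-covariance matrix of $(V,W)$. By the minimax theorem,
$$
\max_{y'\Sigma^{-1}y\le1}\min(y_1,y_2)=\min_{s\in[0,1]}\operatorname{Var}_{P_1}\big(sV+(1-s)W\big)^{1/2}>1.
$$
After a slight rescaling, we obtain a point $y$ with both coordinates above 1 and $y'\Sigma^{-1}y<1$. As $t\to\infty$,
$$
P_1(V>t,W>t)\ge P_1\big(ty+[0,1]^2\big)=\exp\{-t^2y'\Sigma^{-1}y/2+O(t)\},
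$$
which contradicts (A.3). ∎

### A.4 Proof of Lemma 1

*Step 1: reduction to $a_1a_2=1$.* If $a_1a_2<1$, write $M=M_0+\sqrt{a_1a_2}\,M_1$, with $M_0\sim N(0,1-a_1a_2)$ and $M_1\sim N(0,1)$ independent. Conditional on $M_0$, the claim is an instance of the lemma for $(M_1,N)$, with coefficients $\sqrt{a_1/a_2}$ and $\sqrt{a_2/a_1}$ and the set $(G-M_0)/\sqrt{a_1a_2}$. So we may assume $a_1a_2=1$.

Then $V=M+a_1N$ and $W=M-a_2N$ are independent. Their precisions $p=1/(1+a_1^2)$ and $q=1/(1+a_2^2)$ sum to one. Their densities $f$ and $h$ therefore satisfy
$$
f(y)/\varphi(y)=\sqrt p\,e^{qy^2/2},\qquad h(y)/\varphi(y)=\sqrt q\,e^{py^2/2}.\tag{A.4}
$$
Since $\{N>0\}=\{V>W\}$, it suffices to prove that
$$
\mathcal F(g)=2\iint_{v>w}g(v)g(w)f(v)h(w)\,dv\,dw-\int g\varphi\ \le0
$$
for every measurable $g:\mathbb R\to[0,1]$.

*Step 2: a maximizer exists.* The set of such $g$ is weak-* sequentially compact in $L^\infty$. If $g_k\to g$ weak-*, then $\int_{-\infty}^vg_kh\to\int_{-\infty}^vgh$ pointwise and boundedly. After multiplication by $f(v)$, the convergence holds in $L^1$, so $\mathcal F(g_k)\to\mathcal F(g)$. Thus $\mathcal F$ has a maximizer $g$.

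Suppose, for a contradiction, that $\mathcal F(g)>0$. In particular, $g$ is not zero almost everywhere.

*Step 3: the maximizer is a symmetric pair of tails.* Define
$$
A(y)=\int_y^\infty gf,\qquad B(y)=\int_{-\infty}^ygh,\qquad\Lambda=\frac{2(fB+hA)}\varphi.
$$
The derivative of $\mathcal F$ at $g$ in a bounded direction $k$ is $\int k(\Lambda-1)\varphi$. Hence, almost everywhere, $g=1$ on $\{\Lambda>1\}$ and $g=0$ on $\{\Lambda<1\}$.

The function $\Lambda$ is locally absolutely continuous. In its derivative, the terms that involve $g$ directly cancel, because $fB'+hA'=fgh-hgf=0$. By (A.4), almost everywhere,
$$
\Lambda'(y)=2y\,\frac{qf(y)B(y)+ph(y)A(y)}{\varphi(y)}.
$$
Since $A+B>0$, the function $\Lambda$ strictly decreases on $(-\infty,0]$ and strictly increases on $[0,\infty)$. By (A.4), it diverges in both directions.

If $\Lambda(0)\ge1$, then $g=1$ almost everywhere and $\mathcal F(g)=0$, a contradiction. Otherwise $g$ is the indicator of the complement of an interval $[-s,t]$, where $s,t>0$ and $\Lambda(-s)=\Lambda(t)=1$. On this interval $A$ and $B$ are constant. By (A.4), $\Lambda$ is then a strictly increasing function of $|y|$ there, so $s=t$.

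*Step 4: evaluating the maximum.* By the symmetry $(V,W)\mapsto(-V,-W)$,
$$
\mathcal F(g)=P(|V|>t)P(|W|>t)-P(|M|>t).
$$
For $z\ge0$, we have $P(|N|>z)=e^{-z^2/2}m(z)$, where $m(z)=E[e^{-z|N|}]$. Since $p+q=1$,
$$
\mathcal F(g)=e^{-t^2/2}\{m(\sqrt p\,t)\,m(\sqrt q\,t)-m(t)\}.
$$
Two decreasing functions of $|N|$ have nonnegative covariance, and $\sqrt p+\sqrt q\ge1$. Hence
$$
m(\sqrt p\,t)\,m(\sqrt q\,t)\le m\big((\sqrt p+\sqrt q)t\big)\le m(t).
$$
So $\mathcal F(g)\le0$, a contradiction. ∎

### A.5 Proof of Proposition 3

The linear model has $\underline b=\overline b=\beta$. Because $v_1>v_0$, every $C_b$-monotone model that generates the benchmark has a monotone policy response.

Fix $b>\beta$. Apply Proposition 2 to $C_b$, with $\ell_1=(1,0)'$ and $\ell_2=(-b,1)'$. If $\lambda>4$, no $C_b$-monotone model generates the benchmark, so $b^+=\beta$.

Now let $\lambda\le4$. Put $h=2\theta_1^2(b-\beta)>0$ and $k=\ell_1'\Sigma_0\ell_2$. Since $\|\ell_1\|^2\|\ell_2\|^2=\det\Sigma_0+k^2$, condition (6) reads
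$$
h-k\le\sqrt{\det\Sigma_0+k^2}.
$$
This is equivalent to $h(h-2k)\le\det\Sigma_0$: both inequalities hold if $h<k$, and otherwise we may square. Also,
$$
h-2k=-2\ell_1'\Sigma_1\ell_2=2v_1(b-\beta_{\rm OLS}),\qquad\theta_1^2=v_1-v_0.
$$
So (6) holds exactly when the left side of (7) is at most the right side. The right side is positive, so (7) has one root on each side of $\beta$. The larger root is therefore $b^+$, and it is attained.

Replacing $Y_2$ by $-Y_2$ gives the claims for $b^-$. Finally, $[l,r]$ meets $[\underline b,\overline b]$ if and only if $r\ge\underline b$ and $l\le\overline b$. This gives the characterization of valid intervals. ∎

### A.6 Proof of Proposition 4

Rescale $X$ so that $\sigma(0)=1$ and $\sigma(1)=r>1$. For small $t$, the linear model is $Y=(r^2-1)^{-1/2}\theta X+U$, with $U\sim N(0,\Sigma_0-\theta\theta'/(r^2-1))$.

For the monotone model, use canonical coordinates. These do not depend on $t$, and $t\downarrow0$ corresponds to $\lambda\downarrow1$. Assume $\lambda\le2$. Fix $\lambda_*\in(1,4]$ so close to 1 that (6) holds for $P_*=N(0,\operatorname{diag}(\lambda_*,1))$. Take $\epsilon$ from Lemma 3(ii) for this $P_*$, and put $\iota=1-1/\lambda_*$.

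*Step 1: decomposition into pieces with bounded density ratios.* For $k\ge0$, let $\nu_k$ be the restriction of $P_1-P_0$ to $\{k\le|\xi|<k+1\}$, and let $m_k$ be its total signed mass. Define
$$
e_k=\sup_{k\le|\xi|<k+1}\frac{|\varphi_\lambda(\xi)-\varphi(\xi)|}{\varphi_{\lambda_*}(\xi)},\qquad c_k=\frac{4e_k}\epsilon,\qquad Q_k=P_0+\frac{\nu_k-m_kP_0}{c_k}.
$$
Since $\sum_km_k=0$, we have $P_1-P_0=\sum_kc_k(Q_k-P_0)$.

By construction, $|\nu_k|\le e_kP_*$ and $|m_k|\le e_k$. The negative part of $P_1-P_0$ is supported on $\{\xi^2\le2\}$, where $P_*\le3P_0$. Everywhere, $P_0\le2P_*$. It follows that $Q_k$ is an even probability measure with
$$
(1-\epsilon)P_0\le Q_k\le P_0+\epsilon P_*,\qquad Q_k\le2e^{z_k^2/2}P_0,\qquad\text{where }z_k=\sqrt\iota\,(k+1).
$$
By Lemma 3(ii) and Proposition 1(ii), there is a triple $(Y_k^-,Y_k^0,Y_k^+)$ that matches $(P_0,Q_k)$ exactly.

*Step 2: response types.* A unit of type $k$ has outcome $Y_k^-$ if $X<-z_k$, outcome $Y_k^+$ if $X>z_k$, and outcome $Y_k^0$ otherwise. This response is $C$-monotone. Its law in regime $d$ is
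$$
P_0+q_{dk}(Q_k-P_0),\qquad q_{dk}=P(|X|>z_k\mid D=d).
$$
Since $q_{0k}\le e^{-z_k^2/2}$, its law in regime 0 is at most $3P_0$. Give type $k$ the weight $w_k=c_k/(q_{1k}-q_{0k})$.

Fix $\tilde r\in(1,r)$. Then
$$
q_{1k}-q_{0k}\ge2z_k(1/\tilde r-1/r)\,\varphi(z_k/\tilde r).
$$
Choose $\lambda_1\in(1,2]$ with $1/\lambda_1-1/\lambda_*>\iota/\tilde r^2$. For $\lambda\le\lambda_1$, we have $e_k\le2\exp\{-k^2(1/\lambda_1-1/\lambda_*)/2\}$. So the $w_k$ are bounded by a summable sequence that does not depend on $\lambda$. Each $e_k$ tends to zero as $\lambda\downarrow1$. By dominated convergence, $\sum_kw_k\le1/3$ for $\lambda$ near 1.

*Step 3: completing the model.* For such $\lambda$, the measure
$$
P_0-\sum_kw_k\{P_0+q_{0k}(Q_k-P_0)\}
$$
is nonnegative and has mass $1-\sum_kw_k$. Assign it to units whose outcome does not respond to $X$. Let $U$ record the type and its potential outcomes, independently of $(R,D)$. The law in regime 0 is $P_0$. The law in regime 1 is $P_0+\sum_kc_k(Q_k-P_0)=P_1$. ∎

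### A.7 Proof of Proposition 5

(i) A model with $\underline b=b^+$ generates the benchmark, so honesty gives $P(r_T\ge b^+)\ge1-\alpha$. Likewise, $P(l_T\le b^-)\ge1-\alpha$.

(ii) Choose $\Gamma>0$ with $\Gamma|\pi_2|\le\pi_1/2$. By (3), every vector $y\in C(L)$ satisfies $0\le y_1\le3\pi_1\xi/2$ and $y_2-\beta y_1\ge\pi_3L\xi$. Hence
$$
C(L)\subseteq C_b\quad\text{for }b=\beta+\frac{2\pi_3}{3\pi_1}L.
$$
Take $L^2=c_0/(2\log T)$. For large $T$, Lemma 5 and Proposition 1 give a $C_b$-monotone three-point model whose law in regime 0 is $P_0$, and whose law in regime 1 is within $T^{-2}$ of $P_1$. Its policy response is nonconstant, because the law of $Y_1$ differs across regimes.

Under this model, $r_T\ge b$ with probability at least $1-\alpha$. The law of its sample is within $1/T$ of that under the benchmark. So $P(r_T\ge b)\ge1-\alpha-1/T$. Applying the same argument to $(Y_1,-Y_2)$ proves (ii).

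*Smooth models.* Let $\chi$ be a smooth nondecreasing function that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Given a three-point model and $s\in(0,1)$, set $\sigma(0)=s^2$, $\sigma(1)=1$, and
$$
\psi(x,U)=Y^0+\chi(x/s)(Y^+-Y^0)+\chi(-x/s)(Y^--Y^0).
$$
This model is monotone for the same wedge. Its outcome differs from that of the three-point model only if $|R|>1/s$ in regime 0, or $|R|<2s$ in regime 1. Letting $s\to0$ for each fixed $T$ extends (i) and (ii) to the smaller class.

(iii) *Construction.* Split the sample from each regime in half. From the covariance matrices of the first halves, compute
$$
\hat\beta=\frac{\hat\Sigma_{1,12}-\hat\Sigma_{0,12}}{\hat\Sigma_{1,11}-\hat\Sigma_{0,11}},\qquad\hat\lambda=\frac{\det\hat\Sigma_1}{\det\hat\Sigma_0},
$$
and the plug-in versions $\hat\pi_j,\hat\xi,\hat\zeta$ of (3). If these are undefined or $\hat\lambda\le4$, report $\mathbb R$. Otherwise put $\hat L=K(\hat\lambda)/\sqrt{\log T}$ and
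$$
\hat A=\{\hat\zeta\ge\sqrt{\log T}+\hat L|\hat\xi|\},\qquad\hat b=\inf\big\{b>\hat\beta:C_b\subseteq\{\hat\zeta\ge\hat L|\hat\xi|\}\big\}.
$$
From the second halves, compute an exact binomial (Clopper–Pearson) lower confidence bound for $P_0(\hat A)$ and an upper bound for $P_1(\hat A)$, each with error probability $\alpha/4$. Set $r_T=\hat b$ if the first bound exceeds twice the second, and $r_T=\infty$ otherwise. Define $-l_T$ by the same procedure applied to $(Y_1,-Y_2)$. Then $l_T\le\hat\beta\le r_T$.

*Honesty.* Condition on the first halves. If $\underline b>\hat b$, the model is $C_b$-monotone for some $b$ for which $\hat A$ is upper. By (5), $P_0(\hat A)\le2P_1(\hat A)$, so $r_T$ is finite only if one of the two confidence bounds fails. Thus $P(r_T<\underline b)\le\alpha/2$. Likewise, $P(l_T>\overline b)\le\alpha/2$.

*Length.* Under a benchmark with $\lambda>4$, the estimates are $\sqrt T$-consistent. For $y\in C_b$ with $b>\hat\beta$, the plug-in version of (3) gives $\hat\zeta\ge0$ and
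$$
\hat\pi_1|\hat\xi|\le\Big(\frac{\hat\pi_3}{b-\hat\beta}+|\hat\pi_2|\Big)\hat\zeta.
$$
Hence $\hat b-\hat\beta=O_P(\hat L)=O_P((\log T)^{-1/2})$.

It remains to show that $r_T=\hat b$ with probability tending to one. Given the first halves, $(\hat\xi,\hat\zeta)$ is centered normal under $P_d$, with covariance matrix within $O_P(T^{-1/2})$ of that of $(\xi,\zeta)$. The ratio of the two densities is $1+o_P(1)$ uniformly on the ball of radius $\log T$. Both give mass $o_P(1/T)$ to the complement of the ball.

Lemma 4, equation (4) and continuity of $K(\cdot)$ then imply
$$
P_d(\hat A)\ge T^{-1/2+o_P(1)}\quad(d=0,1),\qquad\frac{P_1(\hat A)}{P_0(\hat A)}\le\frac{\omega(K(\lambda))}2+o_P(1).
$$
The expected counts in $\hat A$ diverge, so each confidence bound equals its target times $1+o_P(1)$. Since $\omega(K(\lambda))<1$, the first bound exceeds twice the second with probability tending to one. The argument for $l_T$ is the same. ∎
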